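\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem*{AppLemma}{Lemma A}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ipt}[2]{\langle #1,#2\rangle_{\theta}}

\title{Mean variance hedging on defaultable claims:\\
a short proof under a bounded market price of risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

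\begin{document}
\maketitle

\begin{abstract}
A bounded claim depends on the default times of two firms and is hedged with the
bond of one of them. Goutte and Ngoupeyou showed that the minimal quadratic error
is given by three backward stochastic differential equations (BSDEs) with jumps,
the first of which is quadratic. We give a short proof of their theorem. We assume
that the bond has bounded coefficients, a positive variance rate and a bounded
market price of risk, and that the Brownian motion and the two compensated default
processes represent all martingales. The three solutions are conditional
expectations of orthogonal projections, and their generators are read off from two
linear relations. The proof uses no existence or comparison theorem for BSDEs, no
martingale optimality principle, no equivalent martingale measure and no
verification argument.
\end{abstract}

\noindent\textbf{MSC Classification (2020):} 60H10, 60G48, 91G40, 93E20

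\section*{Introduction}

In reduced form models of credit risk, a default comes as a surprise and is
described by its intensity. With several firms, the conditional density approach
\cite{EJJ} allows one default to change the intensities of the others. If some of
the bonds cannot be traded, a claim on these defaults cannot in general be
replicated, and mean variance hedging \cite{Sch} looks for the strategy with the
least expected squared error. Goutte and Ngoupeyou \cite{GN} studied this problem
for two firms A and B, when only the bond of A is traded. Their main theorem
\cite[Section 3.1]{GN} says that the least error from an initial wealth $x$ is
$\Theta_0(x-Y_0)^2+\xi_0$, where $\Theta$, $Y$ and $\xi$ are bounded solutions of
three BSDEs with jumps. The difficulty lies in the first equation. Its generator is
quadratic, the jump coefficient appears in the denominator, and the solution has to
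stay away from zero.

Two kinds of proof are known. The first solves the BSDEs and then returns to the
hedging problem. In \cite{GN}, and in Kharroubi, Lim and Ngoupeyou \cite{KLN} for
one default, the first equation is split at the default times into Brownian
quadratic BSDEs, to which results such as those of Kobylanski \cite{Kob} apply. One
must then solve the equation of the candidate wealth, prove that the candidate
strategy is admissible and verify that it is optimal.

The second kind starts from the hedging problem, and is the closest to ours.
\v{C}ern\'y and Kallsen \cite{CK} build $\Theta$ by pasting ratios of processes
along a sequence of stopping times, which must be shown to reach the horizon.
Jeanblanc, Mania, Santacroce and Schweizer \cite{JMSS} define the value process as
an essential infimum, derive its equations from the martingale optimality
principle, and bound $\Theta$ from below by a reverse H\"older inequality. Both
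papers assume an equivalent martingale measure. Czichowsky and Schweizer \cite{CS}
and \v{C}ern\'y and Czichowsky \cite{CC} remove this assumption through the theory
of $\mathcal E$-martingales. For linear-quadratic control with Poisson jumps, Ding,
Wen, Xiong and Zhang \cite{DWXZ} aggregate the value over stopping times, control
the denominator by spike variations, and complete squares between successive jumps;
see also \cite{MLM,ZDM}. These works treat much wider classes of problems than we
do, and a large part of the theorem can be extracted from them. What we offer is a
simpler proof.

We work with a bounded claim, bounded bond coefficients, a positive variance rate
and a bounded market price of risk, in a filtration with the usual representation
property. This covers the conditions used in \cite{GN} (Remark \ref{rem:hyp}). Let
$\Pi_t$ be the orthogonal projection in $L^2$ that annihilates the gains from
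trading after the deterministic time $t$. For a claim $\psi$, the solution is
\[
\Theta_t=\E[\Pi_t1\mid\Gc_t],\qquad
\Theta_tY_t=\E[\Pi_t\psi\mid\Gc_t],\qquad
\Theta_tY_t^2+\xi_t=\E[(\Pi_t\psi)^2\mid\Gc_t].
\]
One application of It\^o's formula shows both that the spaces of gains are closed
and that $\Theta$ is bounded below. The value formula and the existence of an
admissible optimal strategy then come for free. Next, the conditional expectation
of an optimal hedging error is a martingale orthogonal to the gains. This gives two
linear relations, which determine all three generators. No Hamiltonian is
minimized, and no suboptimal wealth has to be compared with the value process. The
only obstacle is that an optimal wealth may jump to zero, after which it says
nothing about $\Theta$. We remove it by starting one optimal wealth at each
rational time, so that no problem is ever posed at a random time.

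The ingredients have precedents. Closedness under a bounded mean variance trade-off
is due to Monat and Stricker \cite{MS}, and the use of exponential weights to prove
it to Pham, Rheinl\"ander and Schweizer \cite{PRS}. The quadratic form of the value
is obtained from projections, and regularized by polarization, in
\cite[Theorem 1.4 and Lemma 1.5]{JMSS}. The orthogonal martingale is that of
\cite[Lemma 3.2]{CK}. Deriving a Riccati equation from the first order conditions
is the method of Tang \cite{Tang}, and optimal processes are restarted, at stopping
times, in \cite{CK,DWXZ,MLM}. Our contribution is to show that these ideas, in the
elementary form above, suffice for the whole theorem.

Section 1 describes the model. In Section 2 we state the theorem, construct the
solution and complete the proof. We then add a uniqueness statement and two special
cases, none of which is used in that proof.

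\section{The defaultable model}

Fix $T>0$ and a probability space with a filtration $\G=(\Gc_t)_{t\in[0,T]}$
satisfying the usual conditions, with $\Gc_0$ trivial. We write
$\E_t=\E[\,\cdot\mid\Gc_t]$ and $L^2=L^2(\Gc_T)$. The process $W$ is a
$\G$-Brownian motion. The default times $\tau^A,\tau^B$ are positive stopping
times, and $H^i_t=\one_{\{\tau^i\le t\}}$. The index $i$ always runs over
$\{A,B\}$.

\begin{Assumption}[Default times and representation]\label{ass:model}
The processes $H^A$ and $H^B$ have no common jump, and there are predictable
$\lambda^i\ge0$ such that $M^i=H^i-\int_0^\cdot\lambda^i_t\,dt$ is a martingale.
Every square integrable martingale is the sum of a constant and of stochastic
integrals with respect to $W$, $M^A$ and $M^B$.
\end{Assumption}

These are the standing properties of the model of \cite[Section 1]{GN}, where $\G$
is a Brownian filtration enlarged by the two defaults. The representation is the
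classical theorem of Kusuoka \cite{Kus}; it is the reason why the BSDEs below
contain no further martingale term. We do not need the defaults to be ordered. For
the standard stochastic calculus that we use, see \cite{JS,Pro}.

Put $N=(W,M^A,M^B)$. For predictable vectors $k=(k^0,k^A,k^B)$ and $l$, put
\[
k\cdot dN=k^0\,dW+\sum_i k^i\,dM^i,\qquad
\ip{k}{l}=k^0l^0+\sum_i\lambda^ik^il^i .
\]
Thus $\ip kl\,dt$ is the predictable covariation of $k\cdot dN$ and $l\cdot dN$.
A bounded semimartingale $Q$ is special, and its martingale part has bounded jumps.
It therefore has a decomposition
\begin{equation}\label{eq:dec}
dQ=dC+k\cdot dN,\qquad C\text{ predictable of finite variation},\qquad
\int_0^T\ip kk\,dt<\infty\ \text{ a.s.}
\end{equation}
We call $k^0$ the Brownian coefficient and $k^A,k^B$ the jump coefficients. The
times $\tau^i$ are totally inaccessible, so $C$ does not jump at them.

\subsection{Dynamics of the bond}

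The return $S$ of the bond $D^A$ of the firm A is given by
\[
dS=\frac{dD^A}{D^A_-}=\mu\,dt+\Sigma\cdot dN,\qquad
\Sigma=(\sigma,\sigma^A,\sigma^B).
\]
Its variance rate is $\kappa=\ip\Sigma\Sigma$.

\begin{Assumption}[Bounded market price of risk]\label{ass:bond}
The processes $\mu,\sigma,\sigma^A,\sigma^B$ are predictable and bounded,
$\kappa>0$, and $2\mu^2\le c\,\kappa$ for a constant $c\ge0$. We put
$\delta=e^{-cT}$.
\end{Assumption}

The admissible strategies form the Hilbert space $\Ac$ of predictable $\pi$ with
$\|\pi\|^2=\E\int_0^T\kappa\pi^2dt<\infty$. It contains all bounded predictable
processes, since $\E\int_0^T\lambda^i dt\le1$. A \emph{wealth process} is a process
$X^{x,\pi}=x+\int_0^\cdot\pi\,dS$ with $x\in\R$ and $\pi\in\Ac$. By the
inequalities of Doob and Cauchy--Schwarz,
\begin{equation}\label{eq:doob}
\E\sup_{t\le T}|X^{x,\pi}_t|^2\le \text{const}\cdot(x^2+\|\pi\|^2).
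\end{equation}

\begin{Remark}\label{rem:hyp}
The proof in \cite{GN} takes the intensities to be bounded and $\kappa$ to be
bounded below by a positive constant (Section 3.2 there), although the statement
does not list these conditions. They imply Assumption \ref{ass:bond}, and they make
$\Ac$ equal to the class $\{\E\int_0^T\pi^2dt<\infty\}$ used there. With bounded
coefficients alone the theorem is false; see Section \ref{sec:special}.
\end{Remark}

\subsection{The defaultable claim}

The claim $\psi$ is any bounded $\Gc_T$-measurable random variable. It may include
promised payments and recoveries linked to either firm. The mean variance problem
is
\begin{equation}\label{eq:MV}
V(x)=\inf_{\pi\in\Ac}\E\big[(X^{x,\pi}_T-\psi)^2\big],\qquad x\in\R .
\end{equation}

\section{The mean variance approach}

We use the following spaces.
\begin{itemize}
\item $\mathcal S^\infty$ is the space of bounded c\`adl\`ag adapted processes.
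\item $\mathcal P^\infty$ is the space of bounded predictable processes.
\item $\mathrm{BMO}$ is the space of predictable $z$ such that
$\E[\int_\tau^Tz_t^2\,dt\mid\Gc_\tau]$ is bounded uniformly over the stopping times
$\tau\le T$.
\end{itemize}

\subsection{The system of BSDEs}

The unknowns are $\Theta,Y,\xi$ and the vectors
$\vartheta=(\beta,\theta^A,\theta^B)$, $\zeta=(Z,U^A,U^B)$ and
$\chi=(R,\epsilon^A,\epsilon^B)$. Put
\[
\ipt kl=k^0l^0+\sum_i(1+\theta^i)\lambda^ik^il^i,\qquad
a=\ipt\Sigma\Sigma,\qquad b=\mu+\ip\Sigma\vartheta .
\]
In this notation the system of \cite{GN} reads
\begin{align}
d\Theta/\Theta_-&=-g^1dt+\vartheta\cdot dN, & \Theta_T&=1, &
g^1&=-b^2/a,\label{eq:B1}\\
dY&=-g^2dt+\zeta\cdot dN, & Y_T&=\psi, &
g^2&=\ip\vartheta\zeta-(b/a)\ipt\Sigma\zeta,\label{eq:B2}\\
d\xi&=-g^3dt+\chi\cdot dN, & \xi_T&=0, &
g^3&=\Theta_-\big(\ipt\zeta\zeta-\ipt\Sigma\zeta^2/a\big).\label{eq:B3}
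\end{align}

\begin{Theorem}\label{thm:main}
Let Assumptions \ref{ass:model} and \ref{ass:bond} hold and let $\psi$ be bounded.
Then \eqref{eq:B1}--\eqref{eq:B3} have solutions
\[
(\Theta,\theta^A,\theta^B,\beta),\ (Y,U^A,U^B,Z),\ (\xi,\epsilon^A,\epsilon^B,R)
\ \in\ \mathcal S^\infty\times\mathcal P^\infty\times\mathcal P^\infty\times\mathrm{BMO}.
\]
The first does not depend on $\psi$ and satisfies $\delta\le\Theta\le1$. For every
$x\in\R$,
\begin{equation}\label{eq:value}
V(x)=\Theta_0(x-Y_0)^2+\xi_0 ,
\end{equation}
and the infimum is attained by a strategy $\pi^*\in\Ac$ which satisfies
\begin{equation}\label{eq:pistar}
a\,\pi^*=\ipt\Sigma\zeta-b\,(X^{x,\pi^*}_--Y_-)\qquad dt\otimes d\Prob\text{-a.e.}
\end{equation}
\end{Theorem}

The proof occupies Sections \ref{sec:proj} and \ref{sec:proof}.

\begin{Remark}
In \cite{GN} the symbol $\mathcal S^\infty$ is also used for the jump coefficients.
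For these it can only mean boundedness. Indeed, if $\mu=0$ and
$\psi=f(\tau^A)H^A_T$, then $Y_t=\E_t[\psi]$ and $U^A_t=f(t)-Y_{t-}$ before the
default, where $f$ is an arbitrary bounded Borel function.
\end{Remark}

\subsection{Characterization of the optimal cost via projections}\label{sec:proj}

\begin{Lemma}\label{lem:energy}
Every wealth process $X=X^{x,\pi}$ satisfies, for $t\le T$,
\begin{equation}\label{eq:energy}
\E_t[X_T^2]\ \ge\ \delta\Big(X_t^2+\frac12\,\E_t\int_t^T\kappa\pi^2\,dr\Big).
\end{equation}
\end{Lemma}

\begin{proof}
The drift of $e^{ct}X_t^2$ is $e^{ct}(cX^2+2X\pi\mu+\kappa\pi^2)$. It is at least
$\frac12\kappa\pi^2$, because $2|X\pi\mu|\le cX^2+\frac12\kappa\pi^2$. By
\eqref{eq:doob} the local martingale part is a martingale. Integrate over $[t,T]$
and apply $\E_t$.
\end{proof}

Let $\Lc_t=\{\int_t^T\pi\,dS:\pi\in\Ac\}$. By \eqref{eq:doob} and
\eqref{eq:energy} with $x=0$, the $L^2$ norm of $\int_t^T\pi\,dS$ is equivalent to
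$\|\pi\one_{(t,T]}\|$. Hence $\Lc_t$ is closed in $L^2$. Let $\Pi_t$ be the
orthogonal projection onto $\Lc_t^\perp$, and put
\[
q_t(F)=\E_t[(\Pi_tF)^2],\qquad F\in L^2 .
\]
Multiplication by a bounded $\Gc_t$-measurable $\eta$ is self-adjoint and preserves
$\Lc_t$, so it commutes with $\Pi_t$. Thus
$\E[\eta F'\,\Pi_tF]=\E[\eta\,\Pi_tF'\,\Pi_tF]$ for all such $\eta$, that is,
\begin{equation}\label{eq:sym}
\E_t[F'\,\Pi_tF]=\E_t[\Pi_tF'\,\Pi_tF],\qquad F,F'\in L^2 .
\end{equation}
Taking $F'=F$ and using Cauchy--Schwarz gives $q_t(F)\le\E_t[F^2]$. Taking $F'=F=1$
gives $q_t(1)=\E_t[\Pi_t1]$. Also, $\Pi_t1$ is the terminal value of a wealth
process with $X_t=1$, so $q_t(1)\ge\delta$ by \eqref{eq:energy}. We define
\begin{equation}\label{eq:def}
\Theta_t=\E_t[\Pi_t1]\in[\delta,1],\qquad
Y_t=\E_t[\Pi_t\psi]/\Theta_t,\qquad
\xi_t=q_t(\psi)-\Theta_tY_t^2 .
\end{equation}
Since $\Pi_T$ is the identity, the terminal values are $1$, $\psi$ and $0$. By
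\eqref{eq:sym}, $\Theta_tY_t=\E_t[\Pi_t1\,\Pi_t\psi]$, so $\xi_t\ge0$ by
Cauchy--Schwarz. As $\Theta_tY_t^2+\xi_t\le\|\psi\|_\infty^2$, both $Y$ and $\xi$
are bounded.

For $\eta\in L^2(\Gc_t)$ we have $\Pi_t\eta=\eta\,\Pi_t1$, as one sees by
multiplying both sides by $\one_{\{|\eta|\le n\}}$. Expanding
$\Pi_t(\eta-\psi)=\eta\,\Pi_t1-\Pi_t\psi$ therefore gives
\begin{equation}\label{eq:quad}
\E_t[\Pi_t(\eta-\psi)]=\Theta_t(\eta-Y_t),\qquad
q_t(\eta-\psi)=\Theta_t(\eta-Y_t)^2+\xi_t .
\end{equation}

\begin{Proposition}\label{prop:opt}
Let $s\in[0,T]$ and $x\in\R$. There is a wealth process $X$, equal to $x$ on
$[0,s]$, such that $F=X_T-\psi$ equals $\Pi_s(x-\psi)$. For $t\in[s,T]$,
\begin{equation}\label{eq:mart}
\E_t[F]=\Theta_t(X_t-Y_t),\qquad \E_t[F^2]=\Theta_t(X_t-Y_t)^2+\xi_t .
\end{equation}
For $s=0$ this wealth process is optimal in \eqref{eq:MV}, and \eqref{eq:value}
holds.
\end{Proposition}

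\begin{proof}
The process $X$ exists because $\Pi_s(x-\psi)-(x-\psi)\in\Lc_s$. For $t\ge s$ we
have $F\in\Lc_s^\perp\subset\Lc_t^\perp$ and $X_T-X_t\in\Lc_t$. Hence
$F=\Pi_tF=\Pi_t(X_t-\psi)$, and \eqref{eq:quad} gives \eqref{eq:mart}. Finally,
$\Pi_0(x-\psi)$ is the element of least norm in $x-\psi+\Lc_0$.
\end{proof}

\begin{Proposition}\label{prop:reg}
The processes $\Theta,Y,\xi$ have versions which are bounded semimartingales, with
Brownian coefficients in $\mathrm{BMO}$.
\end{Proposition}

\begin{proof}
Let $F$ be bounded and $q=q(F)$, so that $0\le q\le\|F\|^2_\infty$. For $s\le t$ we
have $\Pi_s\Pi_t=\Pi_s$, and so $q_s=q_s(\Pi_tF)\le\E_s[q_t]$. Thus $q$ is a
submartingale. Its mean $\mathrm{dist}(F,\Lc_t)^2$ is right continuous in $t$,
because $\bigcup_{t>s}\Lc_t$ is dense in $\Lc_s$. Hence $q$ has a c\`adl\`ag
version, and by the Doob--Meyer theorem it has the form \eqref{eq:dec} with $C$
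increasing. Since $q\ge0$, It\^o's formula shows that $q^2-\int_0^\cdot(k^0)^2dt$
is a local submartingale. After localization this yields
$\E[\int_\tau^T(k^0)^2dt\mid\Gc_\tau]\le\|F\|_\infty^4$.

Now $\Theta=q(1)$, $4\Theta Y=q(\psi+1)-q(\psi-1)$ and $\xi=q(\psi)-\Theta Y^2$. By
It\^o's formula, the class of bounded semimartingales with Brownian coefficient in
BMO is stable under linear combinations, products and division by
$\Theta\ge\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

By Proposition \ref{prop:reg} and \eqref{eq:dec} we can write
\[
d\Theta/\Theta_-=d\Gamma+\vartheta\cdot dN,\qquad
dY=d\Lambda+\zeta\cdot dN,\qquad d\xi=d\Xi+\chi\cdot dN,
\]
where $\Gamma,\Lambda,\Xi$ are predictable of finite variation and
$\beta,Z,R\in\mathrm{BMO}$. By Lemma A in the Appendix, the jump coefficients can
be chosen bounded, with $1+\theta^i\in[\delta,1/\delta]$. Then $a\ge\delta\kappa$.
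Also $b^2\le\kappa(c+2\ip\vartheta\vartheta)$, so that
\begin{equation}\label{eq:int}
\delta\int_0^T\kappa\,(b/a)^2\,dt\ \le\ \int_0^T\frac{b^2}{a}\,dt\ <\ \infty
\qquad\text{a.s.}
\end{equation}
In view of Proposition \ref{prop:opt}, it remains to identify $\Gamma,\Lambda,\Xi$
and to prove \eqref{eq:pistar}.

\begin{description}
\item[First step (two linear relations).]
Let $F\in\Lc_s^\perp$ and let $p$ be the c\`adl\`ag martingale $p_t=\E_t[F]$.
Suppose that $p=\Theta K$ on $[s,T]$, where $dK=dC+k\cdot dN$ as in
\eqref{eq:dec}, and that at least one of $C$ and $\Gamma$ is continuous. We claim
that, on $(s,T]$,
\begin{align}
K_-\,d\Gamma+dC+\ip\vartheta k\,dt&=0,\label{eq:L1}\\
bK_-+\ipt\Sigma k&=0\qquad dt\otimes d\Prob\text{-a.e.}\label{eq:L2}
\end{align}
Indeed, $d[\Theta,K]=\Theta_-(\beta k^0dt+\sum_i\theta^ik^idH^i)$, and
$dH^i=dM^i+\lambda^idt$. Integration by parts gives
\[
dp=\Theta_-\big(K_-\,d\Gamma+dC+\ip\vartheta k\,dt\big)+\ell\cdot dN,
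\]
where $\ell^0=\Theta_-(K_-\beta+k^0)$ and
$\ell^i=\Theta_-(K_-\theta^i+(1+\theta^i)k^i)$. In other words, for every
vector $v$,
\begin{equation}\label{eq:ell}
\ip v\ell=\Theta_-\big(K_-\ip v\vartheta+\ipt vk\big).
\end{equation}
Since $p$ is a martingale, \eqref{eq:L1} follows. Since $p$ is square integrable
and $F\perp\Lc_s$, every bounded predictable $\pi$ satisfies
\[
0=\E\Big[F\int_s^T\pi\,dS\Big]=\E\int_s^T\pi\,\big(\mu p_-+\ip\Sigma\ell\big)\,dt .
\]
Hence $\mu p_-+\ip\Sigma\ell=0$ almost everywhere. By \eqref{eq:ell}, this is
\eqref{eq:L2}.

\item[Second step (the first BSDE).]
Apply Proposition \ref{prop:opt} to the zero claim, for which $\Theta$ is unchanged
and $Y=0$, with $x=1$ and a rational $s\in[0,T)$. Call the resulting wealth $X^s$
and its strategy $\pi^s$. The first step applies with $K=X^s$, $k=\pi^s\Sigma$ and
$dC=\pi^s\mu\,dt$. Relation \eqref{eq:L2} gives $\pi^s=-(b/a)X^s_-$, and then
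\eqref{eq:L1} becomes
\begin{equation}\label{eq:cover}
X^s_-\Big(d\Gamma-\frac{b^2}{a}\,dt\Big)=0\qquad\text{on }(s,T].
\end{equation}
By \eqref{eq:int}, the semimartingale $L=\int_s^\cdot(b/a)\,dS$ is well defined,
and $dX^s=-X^s_-\,dL$ with $X^s_s=1$. So $X^s$ is the stochastic exponential of
$-L$. As $L$ jumps only at default times, $X^s_{t-}>0$ whenever $(s,t)$ contains no
default. Every $t\in(0,T]$ admits a rational $s\in[0,t)$ with this property. Thus,
almost surely, the countably many sets $\{t\in(s,T]:X^s_{t-}\ne0\}$ cover $(0,T]$.
By \eqref{eq:cover}, the measure $d\Gamma-(b^2/a)\,dt$ vanishes on each of them.
Hence $d\Gamma=-g^1dt$, which is \eqref{eq:B1}.

\item[Third step (the second BSDE and the strategy).]
Let $X=X^{x,\pi^*}$ be the optimal wealth given by Proposition \ref{prop:opt} for
the claim $\psi$ and $s=0$, and let $F=X_T-\psi$. Since $\Gamma$ is now known to be
continuous, the first step applies with
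\[
K=X-Y,\qquad k=\pi^*\Sigma-\zeta,\qquad dC=\pi^*\mu\,dt-d\Lambda .
\]
Relation \eqref{eq:L2} reads $bK_-+a\pi^*=\ipt\Sigma\zeta$, which is
\eqref{eq:pistar}. Relation \eqref{eq:L1} then gives \eqref{eq:B2}:
\[
d\Lambda=\Big(\frac{b^2}{a}K_-+b\pi^*-\ip\vartheta\zeta\Big)dt
=\Big(\frac ba\ipt\Sigma\zeta-\ip\vartheta\zeta\Big)dt=-g^2dt .
\]

\item[Fourth step (the third BSDE).]
Keep the notation of the third step. By \eqref{eq:mart}, both $p$ and $pK+\xi$ are
martingales. So $-d\Xi$ is the predictable finite variation part of $d(pK)$. Using
\eqref{eq:ell}, \eqref{eq:L1} and \eqref{eq:L2} in turn, we find
\[
-d\Xi=p_-\,dC+\ip k\ell\,dt
=\Theta_-\Big(\ipt kk-\frac{b^2}{a}K_-^2\Big)dt
=\Theta_-\Big(\ipt kk-\frac{\ipt\Sigma k^2}{a}\Big)dt .
\]
The last bracket is the squared distance from $k$ to the line $\R\Sigma$, measured
with $\ipt\cdot\cdot$. Since $k=\pi^*\Sigma-\zeta$, it is also the squared distance
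from $\zeta$ to this line. Hence $d\Xi=-g^3dt$, and the theorem is proved.\qed
\end{description}

\subsection{Verification and uniqueness}

No verification was needed above. For completeness, we show that \eqref{eq:value}
can be used with any solution in the stated spaces.

\begin{Proposition}\label{prop:uniq}
Under the assumptions of Theorem \ref{thm:main}, let $(\Theta,Y,\xi)$ be any
solution of \eqref{eq:B1}--\eqref{eq:B3} in the spaces of that theorem, with
$\Theta$ bounded below by a positive constant. Then it coincides with the triple
\eqref{eq:def}.
\end{Proposition}

\begin{proof}
Here $a$, $b$ and $\zeta$ refer to the given solution. By Lemma A, the processes
$1+\theta^i$ can be taken bounded away from zero, so \eqref{eq:int} holds with some
positive constant in place of $\delta$. Let $\pi$ be predictable with
$\int_0^T\kappa\pi^2dt<\infty$ a.s. Put $X=x+\int_0^\cdot\pi\,dS$, $K=X-Y$,
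$k=\pi\Sigma-\zeta$ and $J=\Theta K^2+\xi$. By It\^o's formula the drift of $J$ is
\[
\Theta_-\Big(\frac{b^2}aK_-^2+2K_-\big(\pi\mu+g^2+\ip\vartheta k\big)+\ipt kk\Big)-g^3
=\frac{\Theta_-}{a}\big(bK_-+\ipt\Sigma k\big)^2 ,
\]
where we used $\pi\mu+g^2+\ip\vartheta k=(b/a)\ipt\Sigma k$ and the expression of
$g^3$ in terms of $k$ from the fourth step. Fix $s$ and $x$. For the wealth process
of Proposition \ref{prop:opt}, $J$ is a submartingale by \eqref{eq:doob}. Hence
$\Theta_s(x-Y_s)^2+\xi_s\le q_s(x-\psi)$.

Conversely, let $X=x$ on $[0,s]$, and on $(s,T]$ let $dX=\pi\,dS$ with $\pi$ given
by the feedback \eqref{eq:pistar}. By \eqref{eq:int} and the Cauchy--Schwarz
inequality $\ipt\Sigma\zeta^2\le a\ipt\zeta\zeta$, this is a linear equation driven
by semimartingales, so it has a solution \cite[Chapter V]{Pro}. On $[s,T]$ the
process $J$ is a local martingale bounded below, hence a supermartingale.
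Consequently $\E X_\tau^2$ is bounded over the stopping times $\tau\le T$. Applying
\eqref{eq:energy} to $\pi$ stopped when $\int_0^\cdot\kappa\pi^2dt$ reaches $n$,
and letting $n\to\infty$, we get $\pi\in\Ac$. Therefore
\[
q_s(x-\psi)=q_s(X_T-\psi)\le\E_s[J_T]\le\Theta_s(x-Y_s)^2+\xi_s .
\]
So equality holds for every $x$, and we compare coefficients with \eqref{eq:quad}.
\end{proof}

\subsection{Two special cases}\label{sec:special}

In both cases $\psi=0$, the Brownian motion and the two default times are
independent, and the default times are exponential.

\medskip\noindent\emph{The optimal wealth can vanish.}
Let $\tau^A$ have parameter $\lambda$. Up to $\tau^A$ take $\sigma=\sigma^B=0$,
$\sigma^A=-\frac12$ and $\mu=-\frac\lambda2$, so that $dS=-\frac12dH^A$. After
$\tau^A$ take $dS=dW$. Both assumptions hold. There is no equivalent martingale
measure, because selling the bond until the default is an arbitrage. Equation
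\eqref{eq:B1} is solved by
\[
\Theta_t=e^{-\lambda(T-t)}\one_{\{t<\tau^A\}}+\one_{\{t\ge\tau^A\}} .
\]
Indeed $\beta=\theta^B=0$, and up to $\tau^A$ we have
$1+\theta^A_t=e^{\lambda(T-t)}$, $b^2/a=\lambda(1+\theta^A)$ and $b/a=-2$. With
$Y=\xi=0$, formula \eqref{eq:pistar} gives $\pi^*=2X_-$ up to $\tau^A$, and the
optimal wealth jumps to zero at the default. A single starting time would therefore
not suffice in the second step.

\medskip\noindent\emph{Bounded coefficients are not enough.}
Take $\sigma^A=\sigma^B=0$, $\mu=1$ and $\sigma_t=\sqrt{T-t}$. For $r<T$, the
strategy $\pi_t=-X_t(T-t)^{-1}\one_{\{t\le r\}}$ is square integrable and gives
$\E X_T^2=x^2(T-r)/T$. Hence $V\equiv0$, which is incompatible with
\eqref{eq:value} and $\Theta_0>0$.

\section*{Appendix}

The following standard fact also appears, in slightly different forms, in
\cite{GN,KLN}.

\begin{AppLemma}
Let $dQ=dC+k\cdot dN$ as in \eqref{eq:dec}, and let $I$ be an interval that
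contains $0$ and all the jumps of $Q$. Then $k^A$ and $k^B$ can be chosen with
values in $I$.
\end{AppLemma}

\begin{proof}
At $\tau^i\le T$, neither $C$ nor the other default process jumps. So
$k^i_{\tau^i}=\Delta Q_{\tau^i}\in I$, and
\[
\E\int_0^T\one_{\{k^i\notin I\}}\lambda^i\,dt
=\E\int_0^T\one_{\{k^i\notin I\}}\,dH^i=0 .
\]
We may therefore replace $k^i$ by $0$ on $\{k^i\notin I\}$.
\end{proof}

The lemma is applied to $Y$, to $\xi$, and to $\int_0^\cdot d\Theta/\Theta_-$,
whose jumps are $\Theta/\Theta_--1$.

\end{document}
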